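# On the Gradients of Adversarial Training: A Short Proof through the Clean Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Liu, Salzmann, Lin, Tomioka and Süsstrunk, which bounds the probability that stochastic gradient descent (SGD) meets a large gradient during adversarial training. Their argument follows the non-smooth adversarial loss along the trajectory. We follow the clean loss instead. It is smooth, and its gradient is always within $\epsilon L_{\theta x}$ of the adversarial gradient. One telescoping sum then bounds the mean squared adversarial gradient by $\epsilon^2L_{\theta x}^2+O(1/\sqrt T)$, and Markov's inequality gives the theorem. The proof uses the original assumptions and step size, yields a smaller tail bound with an explicit number of iterations, and avoids two gaps in the original argument.

## 1 Introduction

Small changes to an input can alter the prediction of a neural network [5]. The standard defense, adversarial training [9], minimizes the worst-case loss over a ball around each training point. This maximum is generally not differentiable, so the usual analysis of SGD on smooth functions does not apply to it.

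Liu et al. [8] quantify the effect on optimization. Their main result, Theorem 2 of [8], states that in a sufficiently long run of SGD with adversarial budget $\epsilon$,

$$
\forall\gamma\ge2,\qquad P\big(\|\nabla_\theta\mathcal L_\epsilon(\theta_t)\|>\gamma\epsilon L_{\theta x}\big)<\frac{4}{\gamma^2-2\gamma+4}. \tag{1}
$$

Their proof establishes an approximate smoothness property of the adversarial loss $\mathcal L_\epsilon$, integrates it into a descent inequality with an extra first-order term, and extracts a tail bound from a quadratic that changes sign. The extra term is the source of all the difficulty.

Here we show that this term need not arise. The function used to measure the progress of SGD does not have to be the one SGD is minimizing, and for (1) the clean loss is the better choice.

**Contributions.** 1) We give a short, self-contained proof of (1), valid for all $\gamma\ge2$ simultaneously. It never compares values or gradients of $\mathcal L_\epsilon$ at two different parameters. 2) The proof improves the right-hand side to $2/\gamma^2$, by way of a second-moment bound whose leading term is optimal. 3) We also give short proofs of two companion results in [8]: the theorem on linear models and the extension of (1) to ReLU networks.

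**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm and $[T]=\{0,\dots,T-1\}$. The training inputs are $x_1,\dots,x_N\in\mathbb R^m$ and the parameters are $\theta\in\mathbb R^n$. The loss on one input is $g(x,\theta)$, with the label suppressed. In [8] it is a cross-entropy, so $g\ge0$. The clean and adversarial losses are

$$
\mathcal L(\theta)=\frac1N\sum_{i=1}^Ng(x_i,\theta),\qquad
\mathcal L_\epsilon(\theta)=\frac1N\sum_{i=1}^Ng_\epsilon(x_i,\theta),\qquad
g_\epsilon(x,\theta)=\max_{\|x'-x\|_p\le\epsilon}g(x',\theta).
$$

As in [8], the *adversarial gradient* is

$$
\nabla_\theta\mathcal L_\epsilon(\theta)=\frac1N\sum_{i=1}^N\nabla_\theta g(x_i',\theta), \tag{2}
$$

where $x_i'$ attains the maximum for $x_i$ and ties are broken arbitrarily. Any other subgradient of $\mathcal L_\epsilon$ may be used in its place (Appendix A.1).

## 2 Related Work

**Convergence of Adversarial Training.** If the inner maximization is strongly concave, the adversarial loss is smooth and standard arguments apply [11, 12]. Without that hypothesis, [8] shows that its gradient is Lipschitz up to an additive constant, and [6] studies when it is locally smooth. The closest later analysis we know of is Theorem B.1 of [13], which treats SGD on general approximately smooth functions. It also tracks the adversarial loss and so retains the extra first-order term. Its limiting bound depends on the noise variance, whereas the threshold in (1) does not.

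**SGD with Biased or Non-smooth Gradients.** Telescoping the descent inequality and examining a random iterate is the classical argument of [4]. Its version for biased gradients, Lemmas 2 and 3 of [1], is the closest in technique to our proof. Those lemmas bound the gradient of the smooth objective, while we bound the biased update direction itself. Measuring progress by an unperturbed loss is also familiar when the weights [2] or the forward and backward passes [7] are perturbed. We claim no novelty for these tools. Our contribution is the observation that, applied to the clean loss, they prove (1) directly.

A different smooth potential is the Moreau envelope, used in [3] to show that SGD on a weakly convex function comes close to nearly stationary points. This is finer information than ours. To turn it into a bound like (1), however, one needs the weak convexity of $\mathcal L_\epsilon$, the analysis of proximal points, and a transfer of the gradient estimate from the proximal point to the iterate. Our proof needs none of these.

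## 3 Theoretical Analysis

We begin with linear models and then turn to the main theorem. The two parts are independent, and the theorems are numbered as in [8].

### 3.1 Linear Classification Models

For $K$ classes and weights $W=(w_j)_{j\in[K]}$, the loss on an input with label $y$ is $g(x,W)=\log\big(1+\sum_{j\ne y}e^{(w_j-w_y)^\top x}\big)$. Let

$$
\mathcal T_\epsilon=\big\{W:\ 0\in\arg\min_{c\in\mathbb R}\,g_\epsilon(x,cW)\big\}
$$

be the set of directions along which no model improves on the constant classifier.

**Theorem 1.** *If $\epsilon_2\le\epsilon_1$, then $\mathcal T_{\epsilon_2}\subseteq\mathcal T_{\epsilon_1}$. If $\epsilon\ge\|x\|_p$, then $\mathcal T_\epsilon=\mathbb R^{m\times K}$ and $W=0$ minimizes $g_\epsilon(x,W)$.*

The proof is in Appendix B.1. The second claim holds because such a budget lets the attacker erase the input.

### 3.2 General Nonlinear Classification Models

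We use the same assumption as [8], with $L_{\theta\theta}>0$.

**Assumption 1.** *For all inputs $x,x'$ and parameters $\theta,\theta'$,*

$$
\begin{aligned}
|g(x,\theta)-g(x,\theta')|&\le L_\theta\|\theta-\theta'\|,\\
\|\nabla_\theta g(x,\theta)-\nabla_\theta g(x,\theta')\|&\le L_{\theta\theta}\|\theta-\theta'\|,\\
\|\nabla_\theta g(x,\theta)-\nabla_\theta g(x',\theta)\|&\le L_{\theta x}\|x-x'\|_p.
\end{aligned}
$$

Write $\delta=\epsilon L_{\theta x}$ and $v_t=\nabla_\theta\mathcal L_\epsilon(\theta_t)$. Starting from a fixed $\theta_0$, SGD uses unbiased estimates $\hat v_t$ with bounded variance:

$$
\theta_{t+1}=\theta_t-\alpha\hat v_t,\qquad
\alpha=\frac1{L_{\theta\theta}\sqrt T},\qquad
\mathbb E_t\hat v_t=v_t,\qquad
\mathbb E_t\|\hat v_t-v_t\|^2\le\sigma^2. \tag{3}
$$

Here $\mathbb E_t$ conditions on the history up to and including $\theta_t$ and $v_t$. As in the proof in [8], the probability in (1) refers to an iterate drawn uniformly from the run. We let $\tau$ be uniform on $[T]$ and independent of the run.

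**Theorem 2.** *Suppose that Assumption 1 and (3) hold, and set $C=2L_{\theta\theta}\mathcal L(\theta_0)+L_\theta^2+\sigma^2$. For every $T\ge1$,*

$$
\mathbb E\|\nabla_\theta\mathcal L_\epsilon(\theta_\tau)\|^2\le\delta^2+\frac C{\sqrt T}. \tag{4}
$$

*In particular, if $\delta>0$ and $T\ge C^2/\delta^4$, then*

$$
\forall\gamma\ge2,\qquad
P\big(\|\nabla_\theta\mathcal L_\epsilon(\theta_\tau)\|>\gamma\epsilon L_{\theta x}\big)\le\frac2{\gamma^2}<\frac4{\gamma^2-2\gamma+4}. \tag{5}
$$

The complete proof is in Appendix B.2, and it uses no other result of this paper. The idea is as follows. An adversarial example lies within $\epsilon$ of its clean input, so the adversarial gradient lies within $\delta$ of the clean gradient. An adversarial gradient much longer than $\delta$ is therefore well aligned with the clean one, and the corresponding step lowers the clean loss on average. The clean loss is nonnegative, so such steps cannot be too frequent.

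The condition $\delta>0$ is implicit in (1). For $\delta=0$, a literal reading of (1) would require the gradient to be exactly zero with positive probability, which fails for $g=\log(1+e^\theta)$. In that case (4) gives the appropriate statement: $P(\|v_\tau\|>c)\le C/(c^2\sqrt T)$ for every $c>0$.

Appendix A.1 shows that the conclusion also holds along a single trajectory, with high probability. Appendix A.2 extends it to ReLU networks.

## 4 Discussion

**Comparison with the original proof.** The descent inequality for $\mathcal L_\epsilon$ in Appendix B.4 of [8] contains the term $2\alpha\delta\|\hat v_t\|$, whose treatment leaves two gaps. First, $\mathbb E_t\|\hat v_t\|$ is approximated by $\|v_t\|$. Jensen's inequality goes in the opposite direction to the one needed, and the resulting error need not vanish as $T$ grows.

Second, even with this approximation, the limiting estimate obtained there is $\mathbb E[Z^2/2-2Z]\le0$, where $Z=\|v_\tau\|/\delta$. This says that $\mathbb E(Z-2)^2\le4$, which gives the denominator $\gamma^2-4\gamma+4$ rather than $\gamma^2-2\gamma+4$. The estimate cannot imply (1), since $Z\equiv4$ satisfies it and violates (1) at $\gamma=3$. Theorem 2 shows that the stated bound is nevertheless true.

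**Tightness.** The term $\delta^2$ in (4) cannot be reduced. Take one scalar data point $x_1=0$, a budget $0<\epsilon\le1$, and $g(x,\theta)=2+\kappa(x)\sin\theta$, where $\kappa$ clips its argument to $[-1,1]$. Assumption 1 holds with all constants equal to $1$, and $\mathcal L_\epsilon(\theta)=2+\epsilon|\sin\theta|$. Run (3) without noise from $\theta_0=0$. Every step has length at most $\alpha\epsilon$, and a step from a nonzero point of $[-1,1]$ is directed toward $0$. By induction $|\theta_t|\le\alpha\epsilon$, so $|v_t|=\epsilon\cos\theta_t\ge\epsilon\cos(\alpha\epsilon)$, which tends to $\delta$. We do not claim that the tail bound (5) is optimal.

**Approximate attacks.** The proof uses only that each $x_i'$ lies in the budget, and never that it maximizes the loss. Theorem 2 therefore also holds for projected gradient descent or any other attack within the budget, with $v_t$ taken to be the mean update direction that the attack produces.

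## 5 Conclusion

The gradient bound of Liu et al. follows from the ordinary descent inequality for the clean loss, together with Markov's inequality. The non-smoothness of the adversarial loss plays no part in the argument. All that matters is how far an attack can move the gradient at a fixed parameter.

## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[2] M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.

[3] D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

[4] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[5] I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.

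[6] S. Kanai, M. Yamada, H. Takahashi, Y. Yamanaka and Y. Ida. Smoothness analysis of adversarial training. arXiv:2103.01400, 2021.

[7] B. Kong, H. Zhang and K. Yuan. On the convergence of stochastic gradient descent with perturbed forward-backward passes. arXiv:2602.20646, 2026.

[8] C. Liu, M. Salzmann, T. Lin, R. Tomioka and S. Süsstrunk. On the loss landscape of adversarial training: Identifying challenges and how to overcome them. *NeurIPS*, 2020. arXiv:2006.08403.

[9] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[10] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[11] A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

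[12] Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou and Q. Gu. On the convergence and robustness of adversarial training. *ICML*, 2019. arXiv:2112.08304.

[13] J. Xiao, Y. Fan, R. Sun, J. Wang and Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. *NeurIPS*, 2022. arXiv:2210.00960.

## A Further Theoretical Analysis

### A.1 Variants of the Statement

**Arbitrary subgradients.** The proof of Theorem 2 uses only two properties of an adversarial gradient $v$ at $\theta$: that $\|v\|\le L_\theta$ and that $\|v-\nabla_\theta\mathcal L(\theta)\|\le\delta$. Both hold for every Clarke subgradient, that is, every convex combination of limits of gradients of $\mathcal L_\epsilon$ at points tending to $\theta$.

Indeed, if $\|x'-x_i\|_p\le\epsilon$, then $g(x',\cdot)-g(x_i,\cdot)$ has gradient of norm at most $\delta$ and is thus $\delta$-Lipschitz. Maxima and averages preserve Lipschitz bounds, so $\mathcal L_\epsilon-\mathcal L$ is $\delta$-Lipschitz and $\mathcal L_\epsilon$ is $L_\theta$-Lipschitz. This gives both properties wherever $\mathcal L_\epsilon$ is differentiable. They pass to limits because $\nabla_\theta\mathcal L$ is continuous, and then to convex combinations.

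**Indexing.** If $\tau$ is drawn from $\{1,\dots,T\}$ instead of $[T]$, the left side of (4) grows by at most $L_\theta^2/T\le C/\sqrt T$. Then (5) holds with $3/\gamma^2$ in place of $2/\gamma^2$, which still gives (1).

**A single trajectory.** One may also read the probability in (1) as the fraction of iterations with a large gradient in one given run.

**Corollary 1.** *In the setting of Theorem 2, let $\delta>0$. With probability at least $1-(C+2L_\theta\sigma)/(\delta^2\sqrt T)$, the run satisfies*

$$
\forall\gamma\ge2,\qquad\frac1T\,\#\{t\in[T]:\|v_t\|>\gamma\delta\}\le\frac2{\gamma^2}.
$$

The proof is in Appendix B.3.

### A.2 ReLU Networks

For non-smooth $g$, let $\nabla_\theta g$ denote the gradient where it exists and a chosen Clarke subgradient elsewhere, and define the adversarial gradient by (2). Liu et al. model ReLU networks by the following relaxation.

**Assumption 2.** *Assumption 1 holds with constants $D_{\theta\theta}\ge0$ and $D_{\theta x}\ge0$ added to the right-hand sides of its second and third inequalities, respectively.*

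The next statement is Corollary 2 of [8] for a positive budget.

**Corollary 2.** *Suppose that Assumption 2 and (3) hold and that $\delta>0$. Let $\rho=\delta+\frac12(D_{\theta\theta}+D_{\theta x})$. For all sufficiently large $T$,*

$$
\forall\gamma\ge2,\qquad P(\|v_\tau\|>\gamma\rho)<\frac4{\gamma^2}\le\frac4{\gamma^2-2\gamma+4}.
$$

The proof, in Appendix B.4, applies the same argument to a smoothed clean loss.

## B Proofs

### B.1 Proof of Theorem 1

Since $g_\epsilon(x,0)=\log K$, we have $W\in\mathcal T_\epsilon$ exactly when $g_\epsilon(x,cW)\ge\log K$ for all $c$. The inclusion follows, as in [8], because $g_\epsilon$ is nondecreasing in $\epsilon$. If $\epsilon\ge\|x\|_p$, the input $x'=0$ lies in the budget. Hence $g_\epsilon(x,W)\ge g(0,W)=\log K$ for every $W$, which proves the remaining claims. $\square$

### B.2 Proof of Theorem 2

Let $u_t=\nabla_\theta\mathcal L(\theta_t)$ be the clean gradient. By (2) and the first and third inequalities of Assumption 1,

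$$
\|v_t\|\le L_\theta,\qquad
\|v_t-u_t\|\le\frac1N\sum_{i=1}^NL_{\theta x}\|x_i'-x_i\|_p\le\delta.
$$

The first bound and (3) give $\mathbb E_t\|\hat v_t\|^2\le L_\theta^2+\sigma^2$. The second gives

$$
2\langle u_t,v_t\rangle=\|u_t\|^2+\|v_t\|^2-\|v_t-u_t\|^2\ge\|v_t\|^2-\delta^2. \tag{6}
$$

The clean loss has an $L_{\theta\theta}$-Lipschitz gradient, so Taylor's formula yields

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\alpha\langle u_t,\hat v_t\rangle+\frac{\alpha^2L_{\theta\theta}}2\|\hat v_t\|^2. \tag{7}
$$

Taking expectations and using $\mathbb E_t\hat v_t=v_t$ together with (6), we obtain

$$
\mathbb E\mathcal L(\theta_{t+1})\le\mathbb E\mathcal L(\theta_t)-\frac\alpha2\big(\mathbb E\|v_t\|^2-\delta^2\big)+\frac{\alpha^2L_{\theta\theta}}2(L_\theta^2+\sigma^2).
$$

Summing over $t\in[T]$ and using $\mathcal L(\theta_T)\ge0$ gives

$$
\mathbb E\|v_\tau\|^2=\frac1T\sum_{t\in[T]}\mathbb E\|v_t\|^2
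\le\delta^2+\frac{2\mathcal L(\theta_0)}{\alpha T}+\alpha L_{\theta\theta}(L_\theta^2+\sigma^2)
=\delta^2+\frac C{\sqrt T}. \tag{8}
$$

This is (4). If $\delta>0$ and $T\ge C^2/\delta^4$, the right side is at most $2\delta^2$. By Markov's inequality, for every $\gamma\ge2$,

$$
P(\|v_\tau\|>\gamma\delta)\le\frac2{\gamma^2}<\frac4{\gamma^2}\le\frac4{\gamma^2-2\gamma+4}.\qquad\square
$$

### B.3 Proof of Corollary 1

Let $S=\sum_{t\in[T]}\langle u_t,\hat v_t-v_t\rangle$. Summing (7) and applying (6), without taking expectations, gives

$$
\frac1T\sum_{t\in[T]}\|v_t\|^2\le\delta^2+R,\qquad
R=\frac{2\mathcal L(\theta_0)}{\alpha T}+\frac{\alpha L_{\theta\theta}}T\sum_{t\in[T]}\|\hat v_t\|^2+\frac{2|S|}T\ge0.
$$

The terms of $S$ are martingale differences, and $\|u_t\|\le L_\theta$, so $\mathbb ES^2\le TL_\theta^2\sigma^2$. Therefore $\mathbb ER\le(C+2L_\theta\sigma)/\sqrt T$, and Markov's inequality shows that $R\le\delta^2$ with the stated probability. On this event the average of $\|v_t\|^2$ is at most $2\delta^2$, so at most a fraction $2/\gamma^2$ of its terms exceed $\gamma^2\delta^2$. $\square$

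### B.4 Proof of Corollary 2

We use Gaussian smoothing, as in [10]. Let $z$ be a standard Gaussian vector in $\mathbb R^n$, and set

$$
F(\theta)=\mathbb E_z\mathcal L(\theta+rz)\ge0,\qquad r=\frac{\delta}{2L_{\theta\theta}\sqrt n}.
$$

Each $g(x_i,\cdot)$ is Lipschitz and hence differentiable almost everywhere. Dominated convergence gives

$$
\nabla F(\theta)=\frac1N\sum_{i=1}^N\mathbb E_z\nabla_\theta g(x_i,\theta+rz).
$$

This is the convolution of a bounded vector field with a Gaussian density, whose gradient is integrable. It is therefore Lipschitz, with a finite constant $M$ independent of $T$. By (2), Assumption 2 and $\mathbb E\|z\|\le\sqrt n$,

$$
\|v_t-\nabla F(\theta_t)\|\le(\delta+D_{\theta x})+(L_{\theta\theta}r\sqrt n+D_{\theta\theta})=2\rho-\frac\delta2.
$$

We also still have $\|v_t\|\le L_\theta$. The derivation of the inequality in (8) is valid for any positive step size. It thus applies with $F$, $M$ and $2\rho-\delta/2$ in place of $\mathcal L$, $L_{\theta\theta}$ and $\delta$, with $\alpha$ unchanged:

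$$
\mathbb E\|v_\tau\|^2\le\Big(2\rho-\frac\delta2\Big)^2+\frac{2F(\theta_0)}{\alpha T}+\alpha M(L_\theta^2+\sigma^2).
$$

The last two terms are $O(1/\sqrt T)$, so the right side is strictly less than $4\rho^2$ for large $T$. Markov's inequality completes the proof. $\square$
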